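# Half Quadratic Analysis for Hidden Data: Sequential Mode-Seeking in Random Coefficient Regression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In random coefficient regression, every observation has its own coefficient vector in $\mathbb R^D$, which is seen through a single noisy inner product. We show that the significant modes of these hidden vectors can be found in polynomial time, whatever their distribution. We assume independent standard Gaussian covariates, centered Gaussian noise of an unknown random scale, and exact real arithmetic.

In the theory part, we compute mean shift steps on the hidden vectors and bound the probability that a randomly displaced step reaches a prescribed mode. In the algorithm part, we combine these steps with annealing. Every cluster of mass $\alpha$ and radius $r$ (noise included) within distance $R$ of the starting point is located to accuracy $O(r)$ by a list of at most $2/\alpha$ points. The method takes $D\,\alpha^{-O(1)}\tilde O(\log(2R/r))$ samples. Two applications follow. Noiseless linear models of mass at least $\alpha$ are recovered exactly in time $\mathrm{poly}(D,1/\alpha)$. For bounded coefficients and noise scales bounded above and below, the conditional density of the response is learned in polynomial time. No bound depends on the number of components, which may be infinite.

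## 1. Introduction

Mean shift climbs a kernel density estimate by repeated weighted averaging [4], and annealed mean shift shrinks the bandwidth during the climb [16]. Yuan and Li [18] identified the averaging weights with the dual variables of half-quadratic (HQ) optimization and used them to search for modes one after another. They then applied this method, Ada-MS, to a regression problem in color constancy. Their aim was to extract every significant linear model from an arbitrary starting point, without being told how many models are present. They supported this by experiments.

We ask whether that aim can be met with a guarantee, in the standard setting of a scalar response and Gaussian covariates. The data may contain a few significant models among any number of minor ones, or among a continuum of them. This is the random coefficient model [2], whose modes have been studied statistically in fixed dimension [8].

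Two lines of algorithmic work are relevant. The first assumes a mixture of $L$ linear models. Chen, Li and Song [3] obtained a running time subexponential in $L$, and Diakonikolas and Kane [5] a quasi-polynomial one. The latter authors then gave a density estimator of cost $\mathrm{poly}(D,L)(1/\varepsilon)^{O(\sigma^{-2})}$ for coefficients in the unit ball and noise level $\sigma$ [6]. The strongest result we know of is [13]. It estimates the density in time $\mathrm{poly}(D,L,1/\varepsilon)$. When there is no noise and *every* mixing weight is at least $\alpha$, it also recovers the models exactly in time $\mathrm{poly}(D,L,1/\alpha)$. All these bounds grow with $L$, and they say nothing when most samples come from a model that never occurs again.

The second line, list-decodable regression, treats everything outside one model of mass $\alpha$ as adversarial. It covers our setting, but its algorithms take time $D^{\mathrm{poly}(1/\alpha)}$ [12, 15]. For adversarial outliers there is a statistical query lower bound of the same form [7].

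In this paper, we obtain polynomial time for every mixing distribution. Table 1 summarizes the results for the model (1) below. The first two remove the number of components from the problem and take $1/\alpha$ out of the exponent of $D$. The second contains the exact recovery statement of [13]. The third is incomparable with the density estimator of [13], since it depends on $R/\sigma$ in place of $L$.

Table 1. Results for an arbitrary mixing distribution, at constant failure probability

| Task | Further conditions | Cost |
|---|---|---|
| Locate all $(\alpha,r)$-modes to within $25r$ (Theorem 4.1) | modes within distance $R$ of the start | $D\alpha^{-O(1)}\tilde O(\log\frac{2R}r)$ samples; time nearly linear in the input for fixed $\alpha$ |
| Recover exactly all models of mass $\ge\alpha$ (Theorem 5.1) | these models are noiseless | $\mathrm{poly}(D,1/\alpha)$ |
| Learn the conditional density to $L^1$ error $\varepsilon$ (Theorem 5.2) | coefficients and noise scale bounded by $R$; noise scale $\ge\sigma$ | $\mathrm{poly}(D,R/\sigma,1/\varepsilon)$ |

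Our algorithm follows the plan of Ada-MS but differs from it, and we prove nothing about Ada-MS itself. The absolute constants in our exponents are large, so the results concern complexity and not practical speed.

Section 2 fixes the model. Section 3 develops mean shift for hidden data. Section 4 gives the sequential method, Section 5 the two applications, and Section 6 concludes.

## 2. Background of Mean Shift and the Regression Model

For data $x_j$ with prior weights $w_j$, Gaussian mean shift at bandwidth $\eta$ alternates between

$$p_j=e^{-|x_j-x|^2/2\eta^2},\qquad x\leftarrow\frac{\sum_j w_jp_jx_j}{\sum_j w_jp_j}.$$

Up to a constant factor, the $p_j$ are the HQ dual variables of [18].

Here the data points are hidden. Let $\mu$ be any probability distribution on $\mathbb R^D\times[0,\infty)$. We observe independent copies of $(a,y)$, where

$$y=\langle a,X\rangle+S\xi,\qquad (X,S)\sim\mu,\quad a\sim\mathcal N(0,I_D),\quad \xi\sim\mathcal N(0,1), \tag{1}$$

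and $(X,S)$, $a$, $\xi$ are independent. The scale $S$ may depend on $X$, and no moments are assumed. Thus Laplace, Student and Cauchy noise are included. Put

$$d_x=\sqrt{|X-x|^2+S^2}.$$

This quantity is 1-Lipschitz in $x$. Given $(X,S)$, the residual $y-\langle a,x\rangle$ has law $\mathcal N(0,d_x^2)$. Hence the kernel density of the hidden data satisfies

$$f_\eta(x):=\mathbb E\,e^{-d_x^2/2\eta^2}=\mathbb E\cos\frac{y-\langle a,x\rangle}{\eta}. \tag{2}$$

**Definition.** A point $x$ is an *$(\alpha,r)$-mode* if $\Pr(d_x\le r)\ge\alpha$.

Since $f_\eta(x)\le\Pr(d_x\le r)+e^{-r^2/2\eta^2}$, every high point of the kernel density is a mode in this sense:

$$f_\eta(x)\ge\rho\ \Longrightarrow\ x\text{ is a }\big(\rho/2,\ \eta\sqrt{2\log(2/\rho)}\big)\text{-mode}. \tag{3}$$

Throughout, $\alpha,\delta,\varepsilon\in(0,1/2]$. We count real arithmetic operations, comparisons, elementary functions and Gaussian draws at unit cost. Each step of an algorithm uses fresh samples. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\gamma$ for $\mathcal N(0,I_D)$.

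The Hermite tensors are $H_s(z)=\mathbb E_{g\sim\gamma}(z+ig)^{\otimes s}$. Different degrees are orthogonal in $L^2(\gamma)$, and [11]

$$e^{\langle z,v\rangle-\langle v,v\rangle/2}=\sum_{s\ge0}\frac{\langle v^{\otimes s},H_s(z)\rangle}{s!}\quad(v\in\mathbb C^D),\qquad \mathbb E_{z\sim\gamma}|\langle T,H_s(z)\rangle|^2\le s!\,|T|^2. \tag{4}$$

## 3. Half Quadratic Analysis for Hidden Data

### 3.1. Basic Descriptions

Fix a center $c$ and a bandwidth $\eta$. A hidden point has local coordinate $U=(X-c)/\eta$ and dual variable $p=e^{-d_c^2/2\eta^2}$. Define measures $\pi$ and $\nu$ by

$$\int F\,d\pi=\mathbb E[pF(U)],\qquad d\nu=e^{|u|^2/2}\,d\pi .$$

Thus $\nu$ is the law of $U$ weighted by $e^{-S^2/2\eta^2}$. Its mass is at most one, so

$$\int|u|^{2s}\,d\pi\le2^ss!\qquad(s\ge0). \tag{5}$$

From a sample $(a,y)$ and an independent $g\sim\gamma$, form

$$\omega=e^{i(y-\langle a,c\rangle)/\eta},\qquad \zeta=g-ia .$$

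In polynomial averages, the observable pair $(\omega,\zeta)$ can replace the hidden pair $(p,U)$. This is a form of the classical Segal–Bargmann identities [11].

**Theorem 3.1.** *For every polynomial $F$ and every real tensor $T$ of order $s$,*

$$\mathbb E[\omega F(\zeta)]=\int F\,d\pi,\qquad \mathbb E|\langle T,\zeta^{\otimes s}\rangle|^2\le2^ss!\,|T|^2. \tag{6}$$

*Proof.* For $\lambda\in\mathbb R^D$,

$$\mathbb E[\omega e^{\langle\lambda,\zeta\rangle}\mid X,S]=e^{-S^2/2\eta^2}e^{|\lambda|^2/2}e^{-|U-\lambda|^2/2}=p\,e^{\langle\lambda,U\rangle}.$$

Differentiating at $\lambda=0$ and averaging gives the first claim. Similarly, $\mathbb E\,e^{\langle\lambda,\zeta\rangle+\langle\lambda',\bar\zeta\rangle}=e^{2\langle\lambda,\lambda'\rangle}$. Comparing coefficients shows that the second moment equals $2^ss!\,|\mathrm{Sym}\,T|^2$. ∎

### 3.2. Relation to Mean Shift and Moment Methods

Taking $F=1$ and $F=u$ in (6) gives the mean shift step from $c$. Fourier statistics of residuals were used for such local steps in [3]. To control which mode is reached, we displace the starting point at random. Define

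$$B(z)=(A(z),b(z))=\int(1,u)\,e^{\langle z,u\rangle/2-|u|^2/8}\,d\pi(u)\ \in\mathbb R\times\mathbb R^D. \tag{7}$$

Relative to $\nu$, the weight in (7) is proportional to $e^{-\frac58|u-2z/5|^2}$. So $c+\eta\,b(z)/A(z)$ is one mean shift step on the hidden data, started at $c+2\eta z/5$ with bandwidth $2\eta/\sqrt5$. Isolating a component by a random tilt is familiar from tensor decomposition [1].

For $z\sim\gamma$, the starting point is about $\eta\sqrt D$ away from $c$, and the density there is too small to estimate directly. We instead expand $B$ in moments of logarithmic order. We compress them one tensor factor at a time, as introduced by Liu and Li [14] and generalized in [6]. Compressed moments with a localizing weight also appear in [13].

The analysis in [6] rests on the fact that $L$ tensors span a space of dimension at most $L$. For general $\mu$, no small subspace is close to the hidden points. We show that the discarded parts nevertheless cancel in the integrals we need.

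### 3.3. Compression Study

A *chain* of length $m$ and width $k$ consists of $V_0=\mathbb R$ and subspaces $V_t\subseteq V_{t-1}\otimes\mathbb R^D$ of dimension at most $k$, for $1\le t\le m$. Let $P_t$ be the orthogonal projection onto $V_t$. We store an orthonormal basis of $V_t$ as a matrix $O_t$, in the coordinates of $V_{t-1}\otimes\mathbb R^D$. The coordinates of $P_tv^{\otimes t}$ are then given by

$$\phi_0(v)=1,\qquad \phi_t(v)=O_t^T(\phi_{t-1}(v)\otimes v),$$

at a total cost of $O(mk^2D)$. Each coordinate $\phi_{t,l}(v)$ equals $\langle T,v^{\otimes t}\rangle$ for a real unit tensor $T$. Put

$$M_t=\frac1{t!}\int u^{\otimes t}(u^{\otimes t})^Td\pi,\qquad \Delta_t=P_{t-1}\otimes I-P_t,\qquad \beta_t=\|\Delta_tM_t\Delta_t\|.$$

**Proposition 3.1.** *Given $m\ge1$ and $\beta\in(0,1)$, one can construct a chain of length $m$ and width $k=O(2^m/\beta)$ with $\mathbb E\beta_t\le\beta$ for all $t$. This takes $D(2^m/\beta)^{O(1)}$ samples and $D^2\log(2D)(2^m/\beta)^{O(1)}$ operations.*

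*Proof.* Let $j=\lceil2^{m+2}/\beta\rceil$ and $k=2j$. Suppose that $V_{t-1}$ has been built. If $V_{t-1}\otimes\mathbb R^D$ has dimension at most $k$, keep all of it. Otherwise, let $M$ be the compression of $M_t$ to this space. It is positive semidefinite with trace at most $2^m$, by (5). Hence its singular values satisfy $\sigma_{j+1}(M)\le\beta/4$.

By (6), the $D\times D$ blocks of $M$ are

$$\mathbb E\,\mathrm{Re}[W\zeta\zeta^T],\qquad W=\omega\,\phi_{t-1,l}(\zeta)\,\phi_{t-1,l'}(\zeta)/t!.$$

Estimate each block from $n\ge D$ samples, replacing $W$ by zero when $|W|>\kappa$. By Cauchy–Schwarz and (6), the bias has operator norm at most

$$\kappa^{-1}\sup_{|v|=1}\mathbb E|W\langle v,\zeta\rangle|^2\le\frac{2^{2t-1}(2t-1)!}{\kappa\,t!^2}\le\frac{16^m}\kappa .$$

Tested against two real unit vectors, a truncated summand has subexponential norm $O(\kappa)$. Bernstein's inequality and a $1/4$-net of the sphere [17] bound the expected sampling error of a block by $C\kappa\sqrt{D/n}$. The assembled estimate therefore satisfies

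$$\mathbb E\|\hat M-M\|\le k^2\big(16^m/\kappa+C\kappa\sqrt{D/n}\big)\le\beta/8$$

for suitable $\kappa$ and $n/D$ of size $(2^m/\beta)^{O(1)}$.

We now use [10, Theorem 1.2]. For a square matrix $\hat M$ of order $n'\ge2j\ge4$, randomized subspace iteration with $2j$ vectors and $q$ iterations gives an orthogonal projection $P$ of rank at most $2j$ with

$$\mathbb E\|(I-P)\hat M\|\le\Big[1+4\sqrt{2n'/(j-1)}\Big]^{1/(2q+1)}\sigma_{j+1}(\hat M).$$

Here $n'\le kD$, so some $q=O(\log2D)$ makes the factor at most 2. Let $V_t$ be the range of $P$. Since $\sigma_{j+1}(\hat M)\le\beta/4+\|\hat M-M\|$, we get

$$\mathbb E\beta_t\le\mathbb E\|(I-P)\hat M\|+\mathbb E\|\hat M-M\|\le\beta/2+3\beta/8<\beta .$$

A product of $\hat M$ with a vector is computed from the samples in $O(nk^2D)$ operations, which gives the running time. ∎

The next proposition shows that control in operator norm is enough.

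**Proposition 3.2.** *For every chain, every $s\le m$, and every measurable vector-valued function $h$ of polynomial growth,*

$$\Big|\int(I-P_s)u^{\otimes s}\otimes h(u)\,d\pi\Big|^2\le\sum_{t=1}^st!\,\beta_t\int|u|^{2(s-t)}|h(u)|^2\,d\pi. \tag{8}$$

*Proof.* We have $I-P_s=\sum_{t=1}^s\Delta_t\otimes I^{\otimes(s-t)}$, and these projections are mutually orthogonal. So the left side is $\sum_t|\int v_t\otimes w_t\,d\pi|^2$, where $v_t=\Delta_tu^{\otimes t}$ and $w_t=u^{\otimes(s-t)}\otimes h$. For a scalar function $w$, Cauchy–Schwarz gives

$$\Big|\int v_tw\,d\pi\Big|^2=\sup_{|e|=1}\Big(\int\langle e,v_t\rangle w\,d\pi\Big)^2\le t!\,\beta_t\int w^2\,d\pi .$$

Sum this over the coordinates of $w_t$ and over $t$. ∎

**Proposition 3.3.** *Given $\tau\in(0,1/2]$, one can draw $z\sim\gamma$ and compute $\hat B=(\hat A,\hat b)$ with $\mathbb E|\hat B-B(z)|\le\tau$. This takes $D\tau^{-O(1)}$ samples and $D^2\log(2D)\tau^{-O(1)}$ operations.*

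*Proof.* Build a chain by Proposition 3.1, and draw $z$ independently. Keeping $z$ fixed, let $\hat B$ be the average of $n$ independent copies of

$$Y=\mathrm{Re}\Big[\omega\,(1,\zeta)\sum_{s=0}^m\frac{\langle\phi_s(\zeta),\phi_s(z+ig')\rangle}{2^ss!}\Big],\qquad g'\sim\gamma. \tag{9}$$

Let $T_s=\int u^{\otimes s}\otimes(1,u)\,d\pi$. The integrand of (7) has $L^2(\gamma)$ norm $|(1,u)|e^{|u|^2/8}$, which is $\pi$-integrable, so we may apply (4) under the integral. Together with (6), this gives

$$B(z)=\sum_{s\ge0}\frac{\langle T_s,H_s(z)\rangle}{2^ss!},\qquad \mathbb E[Y\mid z,\text{chain}]=\sum_{s\le m}\frac{\langle(P_s\otimes I)T_s,H_s(z)\rangle}{2^ss!},$$

where the first $s$ factors are contracted. There are three errors.

*Truncation.* By (5),

$$\int|u|^{2s}(1+|u|^2)\,d\pi\le2^ss!\,(2s+3).$$

This also bounds $|T_s|^2$, since $\pi$ has mass at most one. By (4), the degrees above $m$ have total squared $L^2(\gamma)$ norm at most $\sum_{s>m}2^{-s}(2s+3)=(2m+7)2^{-m}$.

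*Projection.* Apply (8) with $h=(1,u)$, and use $t!(s-t)!\le s!$. This yields

$$|T_s-(P_s\otimes I)T_s|^2\le2^ss!\,(2s+3)\sum_t\beta_t.$$

The squared $L^2(\gamma)$ error is thus at most $\sum_s2^{-s}(2s+3)\sum_t\beta_t\le10\sum_t\beta_t$.

*Sampling.* Expanded in coordinates of $\phi_s$, formula (9) has at most $k(m+1)$ terms. The vectors $\zeta$ and $z+ig'$ are independent and have the same law. By (6), a term of degree $s$ has second moment at most

$$\frac{\big(2^ss!+D2^{s+1}(s+1)!\big)\,2^ss!}{(2^ss!)^2}=1+2D(s+1).$$

Hence $\mathbb E|Y|^2\le3Dk^2(m+1)^3$.

Altogether,

$$\mathbb E|\hat B-B(z)|\le\sqrt{(2m+7)2^{-m}}+\sqrt{10m\beta}+\sqrt{3Dk^2(m+1)^3/n}.$$

Choose $m=O(\log(1/\tau))$, then $\beta=\tau^2/(90m)$, then $n=D\tau^{-O(1)}$, so that each term is at most $\tau/3$. ∎

### 3.4. Global Mode-Seeking

Given a center $c$ and a radius $r>0$, set

$$\ell=3+\log(1/\alpha),\qquad \eta=r/\sqrt\ell,\qquad p_0=\tfrac19e^{-115^2\ell},\qquad \tau=p_0e^{-2\ell}/200 .$$

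A *trial* runs Proposition 3.3 and returns $c+\eta\,\hat b/\hat A$, or $c$ if $\hat A\le0$. Both $1/p_0$ and $1/\tau$ are $\alpha^{-O(1)}$. Each mode near $c$ has a chance of being reached, however the remaining mass is arranged.

**Proposition 3.4.** *Let $x^*$ be an $(\alpha,r)$-mode with $|x^*-c|\le46r$. With probability at least $p_0/2$, a trial returns a point within $3r$ of $x^*$.*

*Proof.* Put $u^*=(x^*-c)/\eta$, so $|u^*|\le46\sqrt\ell$. Let

$$E=\{z:\ A(z)\ge e^{-2\ell},\ \ |b(z)/A(z)-u^*|\le2\sqrt\ell\}.$$

First take $z=\frac52u^*+g$ with $g\sim\gamma$. Writing $v=u-u^*$, we have

$$A(z)=e^{\frac58|u^*|^2+\frac12\langle g,u^*\rangle}Z(g),\qquad Z(g)=\int e^{-\frac58|v|^2+\frac12\langle g,v\rangle}\,d\nu .$$

Since $x^*$ is an $(\alpha,r)$-mode, $Z(0)\ge\alpha e^{-5\ell/8}=e^{3-13\ell/8}$. Consider three events.

1. $Z(g)\ge Z(0)$. This has probability at least $1/2$, because $Z(g)+Z(-g)\ge2Z(0)$.
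2. $\int e^{|v|^2/2}e^{-\frac58|v|^2+\frac12\langle g,v\rangle}d\nu\le8$. The integral has expectation $\nu(\mathbb R^D)\le1$, so this fails with probability at most $1/8$.
3. $\langle g,u^*\rangle\ge-2|u^*|$. This fails with probability less than $1/24$.

All three hold with probability at least $1/3$. In that case $A(z)\ge e^{-2/5}Z(0)\ge e^{-2\ell}$. Moreover, $\bar v=b(z)/A(z)-u^*$ is the mean of $v$ under the normalized integrand of $Z(g)$. Jensen's inequality gives

$$e^{|\bar v|^2/2}\le8/Z(0)\le e^{2\ell}.$$

So $z\in E$.

The density of $\mathcal N(\frac52u^*,I)$ relative to $\gamma$ has second moment $e^{|5u^*/2|^2}\le e^{115^2\ell}$. By Cauchy–Schwarz, $\gamma(E)\ge p_0$.

By Markov's inequality, $|\hat B-B(z)|>e^{-2\ell}/100$ has probability at most $p_0/2$. If this does not happen and $z\in E$, then

$$\Big|\frac{\hat b}{\hat A}-\frac bA\Big|\le\frac{|\hat b-b|+|b/A|\,|\hat A-A|}{\hat A}\le\frac{1+48\sqrt\ell}{99}\le\sqrt\ell .$$

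The output is then within $3\eta\sqrt\ell=3r$ of $x^*$. ∎

## 4. Extension: Sequential Mode-Seeking on Hidden Data

### 4.1. Algorithm Description

Trials produce many candidates, so we need a test of significance. Let $q=\lceil8\log(8/\alpha)\rceil$ and

$$Q(s)=\Pr\big(\mathrm{Bin}(q,s)\ge q/2\big)=\sum_{j=0}^qb_js^j,\qquad \Psi(c)=\mathbb E\,Q\big(e^{-d_c^2/72r^2}\big).$$

The argument of $Q$ is at least $3/4$ when $d_c\le4r$, and at most $1/4$ when $d_c\ge10r$. By Hoeffding's inequality, $Q$ is within $e^{-q/8}\le\alpha/8$ of $1$ in the first case and of $0$ in the second. Hence

$$\tfrac78\Pr(d_c\le4r)\le\Psi(c)\le\Pr(d_c\le10r)+\alpha/8. \tag{10}$$

By (2), $\Psi(c)$ is the expectation of the observable quantity

$$\sum_jb_j\cos\big(\sqrt j\,(y-\langle a,c\rangle)/6r\big). \tag{11}$$

This quantity is bounded by $\sum_j|b_j|\le3^q=\alpha^{-O(1)}$.

**Algorithm 1: Refine$(\mathcal L,r,\delta)$**

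1. **Mean shift.** From each $c\in\mathcal L$, run $\lceil(2/p_0)\log(2/\alpha\delta)\rceil$ independent trials.
2. **Test.** Average (11) over a fresh batch, large enough that $\Psi$ is estimated to within $\alpha/8$ at all candidates with probability $1-\delta/2$.
3. **Sequential selection.** Scan the candidates. Accept one if its estimate is at least $3\alpha/4$ and it is more than $20r$ from every point already accepted. Stop if $\lfloor2/\alpha\rfloor$ points have been accepted.
4. Return the accepted points.

**Algorithm 2: Annealed sequential mode-seeking**

1. Given $x_0$ and $0<r\le R$, set $J=1+\lceil\log_2(R/r)\rceil$ and $\mathcal L=\{x_0\}$.
2. For $j=J-1,\dots,0$, set $\mathcal L\leftarrow\text{Refine}(\mathcal L,2^jr,\delta/J)$.
3. Return $\mathcal L$.

### 4.2. Correctness and Running Time

**Proposition 4.1.** *Fix a set $\mathcal T$ of at most $1/\alpha$ points, each an $(\alpha,r)$-mode within $46r$ of $\mathcal L$. With probability at least $1-\delta$, every point returned by Refine is an $(\alpha/2,10r)$-mode, and every point of $\mathcal T$ is within $23r$ of a returned point.*

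*Proof.* By Proposition 3.4 and a union bound, with probability at least $1-\delta/2$ every point of $\mathcal T$ has a candidate within $3r$. Suppose that this holds and that all tests are accurate.

An accepted point has $\Psi\ge5\alpha/8$, so it is an $(\alpha/2,10r)$-mode by (10). For points more than $20r$ apart, the events $\{d_c\le10r\}$ are disjoint. Hence the cap in step 3 excludes no point that would otherwise be accepted.

A candidate within $3r$ of $\mathcal T$ is an $(\alpha,4r)$-mode, so it passes the test by (10). It is either accepted or within $20r$ of an accepted point. ∎

**Theorem 4.1.** *In model (1), let $\mu$ and $x_0$ be arbitrary. Algorithm 2 uses*

$$N=D\,\alpha^{-O(1)}J\log(2J/\delta)$$

*samples and $ND\,\alpha^{-O(1)}\log(2DJ/\delta)$ operations, and returns at most $2/\alpha$ points. With probability at least $1-\delta$:*

1. *every $(\alpha,r)$-mode within distance $R$ of $x_0$ is within $25r$ of a returned point;*
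2. *every returned point is an $(\alpha/2,10r)$-mode.*

*Proof.* Among the modes in claim 1, fix a maximal subset $\mathcal T$ with pairwise distances greater than $2r$. The events $\{d_x\le r\}$, $x\in\mathcal T$, are disjoint, so $|\mathcal T|\le1/\alpha$. These points are also modes at every larger radius.

The first radius is at least $R$, so Proposition 4.1 applies to the first call. Its conclusion at one radius is its hypothesis at half that radius. Thus all $J$ calls succeed with probability at least $1-\delta$. Every mode in claim 1 is within $2r$ of $\mathcal T$, and hence within $25r$ of the output. Claim 2 follows from the last call.

Each call makes $\alpha^{-O(1)}\log(2J/\delta)$ trials and uses a test batch whose size is of the same form. The costs now follow from Proposition 3.3. ∎

**Remark.** By (3), the algorithm locates all modes of $f_\eta$ of height at least $\rho$ in the search ball, to within $O(\eta\sqrt{\log(2/\rho)})$ and at a cost polynomial in $1/\rho$. The list size is optimal up to a constant, since $\mu$ may have $\lfloor1/\alpha\rfloor$ distant atoms of mass $\alpha$.

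## 5. Applications

### 5.1. Exact Recovery of Linear Models

Let $w(x)=\Pr(X=x,\ S=0)$. Annealing alone never reaches radius zero, and other models may accumulate around an atom at every scale. We add a refit on the consensus set, as in [9], which skips scales that carry little mass.

**Theorem 5.1.** *In model (1), for arbitrary $\mu$, there is an algorithm that uses $\mathrm{poly}(D,1/\alpha,\log(1/\delta))$ samples and operations and has the following guarantee. With probability at least $1-\delta$, its output contains every $x$ with $w(x)\ge\alpha$, and contains only points with $w(x)\ge\alpha/2$.*

*Proof.* Let $\mathcal T=\{x:w(x)\ge\alpha\}$. It has at most $1/\alpha$ points, and they are $(\alpha,r)$-modes for every $r$. For a large absolute constant $C$, set

$$n=\Big\lceil\frac{C(D+\log(1/\alpha\delta))}\alpha\Big\rceil,\quad K=\sqrt{6n(D+1)},\quad \Lambda=\frac{552nK}\alpha,\quad \theta=\frac{\alpha^2}{24n}.$$

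Let $q'$ be the least integer with $2^{q'}>\Lambda K\sqrt n$.

*The algorithm.* Draw $n$ samples, and let $r$ be the norm of their response vector. Put $\mathcal L=\{0\}$. If $r=0$, stop. Otherwise apply Refine at radius $r$, and repeat the following phase at most $\lceil8(1/\theta+1+\log(4/\delta))\rceil$ times.

1. Draw $n$ samples. For each $c\in\mathcal L$, retain those with $|y_j-\langle a_j,c\rangle|\le23r|a_j|$. Let $\hat c$ be a least squares fit to them, and $e(c)$ the norm of its residual vector. Let $e=\max_ce(c)$, with $e=0$ for an empty list.
2. If $e<r$, replace each $c$ by $\hat c$ and set $r=e$. Stop if $r=0$.
3. Repeat $q'$ times: halve $r$ and apply Refine.

Set the failure parameters of the calls to Refine so that they sum to at most $\delta/4$. The total cost is polynomial.

*No atom is lost.* Fix $x^*\in\mathcal T$ and a batch of $n$ samples. Except with probability $e^{-\Omega(\alpha n)}$, at least $\alpha n/2$ of them come from $(x^*,0)$, and their covariate matrix has least singular value at least one. This follows from the Chernoff bound and the standard estimate for tall Gaussian matrices [17]. For large $C$, it holds for all batches and all $x^*\in\mathcal T$ with probability at least $1-\delta/4$.

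On this event, the initial radius is at least $|x^*|$. If $|x^*-c|\le23r$, then step 1 retains all samples from $(x^*,0)$, so $|\hat c-x^*|\le e(c)$. By Proposition 4.1, outside the failure events above, $\mathcal T$ stays within $23r$ of $\mathcal L$, and each phase starts with a list of $(\alpha/2,10r)$-modes. In particular, $\mathcal T\subseteq\mathcal L$ once $r=0$.

*The radius reaches zero.* For independent hidden points $(X,S)$ and $(X',S')$, let $F$ be the distribution function of $|X-X'|+S+S'$. Consider a phase that starts with a list as just described. Put

$$r_-=\min\{t\ge0:\ F(t)\ge F(\Lambda r)-\theta\}.$$

For the analysis only, draw for each $c\in\mathcal L$ a hidden point $(X',S')$ conditioned on $d_c\le10r$. Let $Z_j=|X_j-X'|+S_j+S'$, where $(X_j,S_j)$ is the hidden point of sample $j$. The conditioning event has probability at least $\alpha/2$, so

$$\Pr(r_-<Z_j\le\Lambda r)\le2\theta/\alpha .$$

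If $Z_j>\Lambda r$, then sample $j$ has $d_c\ge(\Lambda-15)r/\sqrt2\ge\Lambda r/2$. Its residual at $c$ is then at most $23rK$ in absolute value with probability at most $46K/\Lambda$. Finally, $|(a_j,\xi_j)|\le K$ for all $j$, except with probability $1/6$. Since

$$\frac16+\frac{2n}\alpha\Big(\frac{2\theta}\alpha+\frac{46K}\Lambda\Big)=\frac12,$$

with probability at least $1/2$ every retained sample, for every $c$, has $Z_j\le r_-$ and $|(a_j,\xi_j)|\le K$. Comparing $\hat c$ with the fit $X'$ then gives $e\le K\sqrt n\,r_-$. Call the phase successful if this last inequality holds.

A successful phase either stops, or ends at a radius $r'$ with $\Lambda r'<r_-$. In the latter case $F(\Lambda r')<F(\Lambda r)-\theta$. The radius never increases, so this can happen at most $1/\theta$ times. As long as no earlier failure has occurred, each phase succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, running out of phases adds at most $\delta/4$ to the failure probability.

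*The final test.* For a fixed $c$, we have $\Pr(y=\langle a,c\rangle)=w(c)$. Estimate these probabilities on $\mathcal L$ to within $\alpha/4$, with total failure probability $\delta/4$. Output the points whose estimate is at least $3\alpha/4$. ∎

### 5.2. Conditional Density Estimation

Let $p(y\mid a)$ be the conditional density of the response. At each frequency, the hidden points far from every significant mode contribute little to its Fourier transform. This allows us to learn $p$ even when $\mu$ has no atoms.

**Theorem 5.2.** *In model (1), suppose that $S\ge\sigma>0$ and $|X|^2+S^2\le R^2$ almost surely, with $\sigma$ and $R$ known. With $\mathrm{poly}(D,R/\sigma,1/\varepsilon)$ samples and operations, one can construct a function $\hat p$, evaluable within the same bound, such that with probability at least $9/10$,*

$$\mathbb E_{a\sim\gamma}\int|\hat p(y\mid a)-p(y\mid a)|\,dy\le\varepsilon .$$

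*Proof.* We first fix $t>0$ and learn $G_t(a)=\mathbb E[e^{ity}\mid a]$. Given $\rho\in(0,1/2]$, we obtain expected squared $L^2(\gamma)$ error $O(\rho)$ at cost $\mathrm{poly}(D,1/\rho,\log(2+Rt))$.

*Localization.* Put $\eta=1/t$ and $r=\eta\sqrt{2\log(2/\rho)}$. By (3) and Theorem 4.1, with probability at least $1-\rho$ we find a list $\mathcal L$ of at most $4/\rho$ points that comes within $25r$ of every $x$ with $|x|\le R$ and $f_\eta(x)\ge\rho$. Assign $X$ to its nearest list point if that point is within $25r$. Let $\mathcal O$ be the set of unassigned values. This partition splits

$$G_t(a)=\mathbb E_\mu\,e^{i\langle a,X\rangle/\eta-S^2/2\eta^2}$$

into $G_{\mathcal O}+\sum_{c\in\mathcal L}G_c$. Integrating over $a$ gives

$$\|G_{\mathcal O}\|_{L^2(\gamma)}^2=\mathbb E\big[1_{X,X'\in\mathcal O}\,e^{-(|X-X'|^2+S^2+S'^2)/2\eta^2}\big]\le\mathbb E[1_{X\in\mathcal O}f_\eta(X)]\le\rho .$$

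*Features.* For $c\in\mathcal L$, use the notation of Section 3, and let $h$ be the indicator of its cell in the coordinate $u$. By (4),

$$G_c(a)=e^{i\langle a,c\rangle/\eta}\sum_s\frac{i^s}{s!}\Big\langle\int u^{\otimes s}h\,d\pi,\ H_s(a)\Big\rangle .$$

On the cell, $|u|^2\le1250\log(2/\rho)$. So the term of degree $s$ has squared norm at most $(1250\log(2/\rho))^s/s!$. Truncation at some $m=O(\log(1/\rho))$ therefore costs at most $\rho^3$ in squared norm.

Build a chain at $c$. By (5) and (8), inserting $P_s$ in each term costs at most $2^{m+1}\sum_j\beta_j$ in squared norm. A choice of $\beta=\rho^{O(1)}$ makes the expectation of this at most $\rho^3$.

Summing over $c$, we find that $G_t$ is within expected squared error $O(\rho)$ of a linear combination of the $\rho^{-O(1)}$ features

$$e^{i\langle a,c\rangle/\eta}\ \mathbb E_{g'}\,\phi_{s,l}(a+ig')/\sqrt{s!}.$$

By (5), each coefficient has modulus at most $2^{m/2}$. So the coefficient vector has norm at most a known $\Theta=\rho^{-O(1)}$.

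Replace $\mathbb E_{g'}$ by an average over $n'$ stored draws. By (6), this changes a feature by at most $2^m/n'$ in expected squared norm, so $n'=\rho^{-O(1)}$ preserves the approximation. By (6) at degree $2s$ and Jensen's inequality, each resulting feature has expected fourth moment at most $16^m$.

*Regression.* Regress $e^{ity}$ on these features with ridge penalty $\lambda=\rho/(1+\Theta^2)$. By the fourth moment bound, $\rho^{-O(1)}$ samples bring the empirical Gram matrix of the features and the response within $\lambda$ of its mean in operator norm, with probability at least $1-\rho$. The empirical and true risks of any coefficient vector $v$ then differ by at most $\lambda(1+|v|^2)$. So the risk of the ridge solution exceeds that of the combination above by at most $2\lambda(1+\Theta^2)=2\rho$.

The risk equals the squared distance to $G_t$ plus a constant. Project the fitted values onto the unit disc. This cannot increase the error, and it bounds the error on the failure events. The expected squared error is $O(\rho)$, as claimed.

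*Inversion.* Put $\varepsilon'=\varepsilon/50$, $R'=R/\sqrt{\varepsilon'}$ and $t_j=\pi j/R'$, where $\pi$ is now the usual constant. Periodizing $p(\cdot\mid a)$ with period $2R'$ gives

$$\frac1{2R'}\sum_{j\in\mathbb Z}G_{t_j}(a)e^{-it_jy}.$$

Since $\Pr(|y|>R')\le\varepsilon'$, the restriction of this function to $[-R',R']$ has average $L^1$ distance at most $2\varepsilon'$ from $p$. Since $|G_t|\le e^{-\sigma^2t^2/2}$, the terms with $|j|>J'$ contribute at most $\varepsilon'$, for some $J'=\mathrm{poly}(R/\sigma,1/\varepsilon)$.

Learn $G_{t_1},\dots,G_{t_{J'}}$, each to expected $L^2(\gamma)$ error $\varepsilon'/J'$, and use $G_0=1$ and $G_{-t}=\overline{G_t}$. Let $\hat p$ be the resulting finite sum on $[-R',R']$, and zero elsewhere. Its expected error is at most $5\varepsilon'=\varepsilon/10$. Markov's inequality completes the proof. ∎

## 6. Conclusion

Under independent Gaussian covariates and Gaussian noise of random scale, the HQ-weighted averages behind mean shift can be computed for regression coefficients that are never observed. With random displacement and annealing, they locate all significant modes in polynomial time, for every mixing distribution. The number of components plays no role, and for noiseless atoms neither do the separation and the radius. It remains open to reduce the exponent of $1/\alpha$ to a practical size, and to determine which non-Gaussian designs admit such guarantees.
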